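\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bY}{\mathbf{Y}}

\title{\bf Efficient Weight Learning for Multiple Outcomes with Continuous Treatment and an Unknown Assignment Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommending a dose that balances efficacy against toxicity requires a weight between the two. \citet{WW} learn a patient-specific weight from observed doses and prove that their estimator is asymptotically normal. Their theorem assumes that the dose density is exponential in the composite outcome, with one coefficient for all patients, and that the outcome regressions are estimated with error $o_p(n^{-1/2})$. We remove the first assumption and relax the second. The dose density may be an unknown smooth increasing function of the composite outcome, and this function may vary with the covariates in any measurable way. We construct a root-$n$, asymptotically normal estimator of the weight parameter and show that its covariance is the local asymptotic minimax bound. With a parametric outcome model, the assignment mechanism need not be learned at any rate. With a nonparametric outcome model, error $o_p(n^{-1/4})$ and a product condition suffice, and lower bounds show that these rates cannot be improved in general. Our rank condition is necessary for root-$n$ estimation. It holds when enough patients have an interior optimal dose at which the outcomes conflict.
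\end{abstract}

\section{Introduction}

An individualized treatment regime maps the characteristics of a patient to a treatment. When the treatment is a dose, the outcomes usually compete: more radiation controls a tumor better and also does more harm. The best dose then depends on how the outcomes are weighted. This weight is seldom recorded, but the doses chosen in practice carry information about it.

\citet{Luckett} used this idea for discrete treatments, and \citet{WW} extended it to continuous ones. With $Q_\theta(x,a)$ denoting the weighted mean outcome, the latter model is
\begin{equation}\label{softmax}
f(a\mid x)\ \propto\ \exp\{\beta_0Q_{\theta_0}(x,a)\}.
\end{equation}
Their main result, Theorem 4, gives a normal limit $N(0,B^{-1})$ for the pseudo-likelihood estimator of $(\beta_0,\theta_0)$. It has two limitations. First, they motivate \eqref{softmax} by the principle that better doses are more likely and equally good doses are equally likely, but \eqref{softmax} asserts much more. It fails, for example, when clinicians differ in skill, and their estimator can be inconsistent under arbitrarily small departures from it (Theorem \ref{compare}). Second, the theorem needs an outcome fit with error $o_p(n^{-1/2})$. Even a correct linear regression on a sample of size $n$ has error of exact order $n^{-1/2}$, so this amounts to knowing the outcome model.

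Existing remedies for the second limitation keep a parametric form for the choice probabilities or the likelihood. They include the two-step theory of \citet{AM}, the orthogonal moments of \citet{CEINR} and \citet{BJW}, and the efficient inverse reinforcement learning of \citet{LBK}, which allows a flexible reward but retains the exponential rule. Single-index methods \citep{KS} allow an unknown link, but it must be the same for everyone. \citet{Manski} assumed only that better options are more likely. For binary choices that assumption leaves zero information \citep{Chamberlain}, and his estimator converges at rate $n^{-1/3}$ \citep{KP}.

We show that for a continuous treatment a smooth version of Manski's assumption supports efficient root-$n$ inference, even when the outcome regressions are unknown. The reason is that doses on opposite sides of the optimum can be exactly as good as each other. The closest classical result is adaptive estimation of a center of symmetry \citep{Stone,Bickel}, which corresponds to a known parabolic utility without covariates. In our problem the doses to be matched depend on both the parameter and an estimated regression. We match them within utility bands of width $n^{-1/4}$, which requires neither a shape constraint nor an estimate of the dose derivative of the regression.

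Several of our tools are borrowed. The residual correction and cross-fitting follow \citet{CEINR}, and the discretized one-step estimator is due to Le Cam \citep[Section 5.7]{vdV}. The lower bound for black-box fits uses random signs as in \citet{Robins}, in the formulation of \citet{BKW}.

Section 2 introduces the model and the estimator and settles identifiability. Section 3 states the limit theory and the lower bounds, and Section 4 discusses their scope. All proofs are in the appendix.

\section{Method}

We observe $n$ independent copies of $(X,A,Y,Z)\sim P$. The covariates $X$ lie in $\mathbb R^p$, and the dose $A$ lies in a compact interval $\mathcal A$ with uniform probability measure $\nu$. Write $W=(X,A)$, $\bY=(Y,Z)^T$, $Q=(Q_Y,Q_Z)^T=\E(\bY\mid W)$ and $R=Q_Y-Q_Z$. Consistency and ignorability give $Q$ its causal meaning, but the proofs do not use them. The weight is $w_\theta(x)=\operatorname{expit}(x^T\theta)$, with gradient $w'_\theta=w_\theta(1-w_\theta)x$. Put
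\[
\gamma_\theta=(w_\theta,1-w_\theta)^T,\qquad Y_\theta=\gamma_\theta^T\bY,\qquad Q_\theta=\gamma_\theta^TQ,\qquad U=Q_{\theta_0}.
\]
Let $f(a\mid x)$ be the dose density with respect to $\nu$, and let $\|\cdot\|$ be the $L^2(P)$ norm. Throughout, $K\ge1$ is a known bound, which may be large.

\begin{assumption}[Better doses are more likely]\label{link}
$f(a\mid x)=\exp\ell\{x,U(x,a)\}$ for an unknown measurable function $\ell$, called the link. For each $x$, the derivative $\partial_u\ell(x,u)$ lies in $[K^{-1},K]$ and is $K$-Lipschitz in $u\in\mathbb R$.
\end{assumption}

\begin{remark}
Model \eqref{softmax} is the case $\partial_u\ell\equiv\beta_0$. The assumption also allows a coefficient $\beta(x)$, mixtures over clinicians with different coefficients, and rules that are not exponential. No continuity in $x$ is required.
\end{remark}

\begin{assumption}[Regularity]\label{reg}
(i) $X$ is bounded, $\theta_0$ is interior to a compact set $\Theta$, $|Q_Y|\le K$, $|Q_Z|\le K$, and $\E(|\bY|^{p+3}\mid W)\le K$. (ii) Each $Q(x,\cdot)$ is continuously differentiable, and $\partial_aU(X,A)\ne0$ almost surely.
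\end{assumption}

\begin{assumption}[Identifiable preference]\label{rank}
$\E\{XX^T\Var(R\mid X,U)\}$ is nonsingular.
\end{assumption}

We treat two situations together. Set $\kappa=1$ when $Q$ has to be learned, and $\kappa=0$ when it is known up to $o_p(n^{-1/2})$, as in \citet{WW}. Define
\[
\lambda=\partial_u\ell(X,U),\quad \xi=Y_{\theta_0}-U,\quad \sigma^2=\E(\xi^2\mid W),\quad
\omega=\frac1{1+\kappa\lambda^2\sigma^2},\quad S=\lambda Rw'_{\theta_0},
\]
and
\begin{equation}\label{score}
g=\omega\left\{S-\frac{\E(\omega S\mid X,U)}{\E(\omega\mid X,U)}\right\},\qquad
\varphi=g\,(1-\kappa\lambda\xi),\qquad I_\kappa=\E(gg^T/\omega).
\end{equation}
Since $\E(g\mid X,U)=0$ and $\E(\xi\mid W)=0$, we have $\E\varphi=0$ and
\begin{equation}\label{info}
I_\kappa=\E(\varphi\varphi^T)=\E(gS^T).
\end{equation}

The density $f$ is a function of $(X,U)$. Conditional expectations of functions of $W$ given $(X,U)$ are therefore the same under $P$ as under $\mu=P_X\otimes\nu$. In other words, the distribution of the dose among equally good doses does not involve the link. The algorithm uses this fact to estimate $g$ by integrating over doses for one patient at a time.

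Let $\mathcal L$ be the class of functions $l$ on $[-K,K]$ such that $|l(0)|\le K^2$ and $l'$ is $K$-Lipschitz with values in $[K^{-1},K]$. It is compact in $C^1$. It contains each $\ell(x,\cdot)$, because $\int f\,d\nu=1$ forces $\ell(x,\cdot)$ to have a zero in $[-K,K]$.

\paragraph{Algorithm 1.} Split the sample into two folds of equal size, up to rounding. For each fold, carry out Steps 1--3 with the other fold as training data.
\begin{enumerate}
\item On half of the training data, fit $\hat Q$ by any method and clip it to $[-K,K]^2$. On the same half, compute histogram estimates $\hat f$ of $f$ and $\hat M$ of $\E(\bY\bY^T\mid W)$, with cubes of side $h\asymp n^{-1/(p+2)}$. Set $\hat f=1$ and $\hat M=0$ where they are undefined.

\item Let
\[
d_n(x,\theta,l)=\int\big|\hat f(a\mid x)-\exp l\{\hat Q_\theta(x,a)\}\big|\,d\nu(a).
\]
Let $\tilde\theta\in\Theta$ minimize the average of $\min_{l\in\mathcal L}d_n(X_i,\theta,l)$ over the other half of the training data. Let $\hat l_x$ be the first member of a fixed dense sequence in $\mathcal L$ that minimizes $d_n(x,\tilde\theta,\cdot)$ to within $1/n$. Put
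\[
\hat\lambda=\hat l_x'(\hat Q_{\tilde\theta}),\qquad \hat S=\hat\lambda(\hat Q_Y-\hat Q_Z)w'_{\tilde\theta},\qquad \hat\omega=(1+\kappa\hat\lambda^2\hat\sigma^2)^{-1},
\]
where $\hat\sigma^2$ is $\gamma_{\tilde\theta}^T\hat M\gamma_{\tilde\theta}-\hat Q_{\tilde\theta}^2$ clipped to $[0,K]$.

\item Let $b=n^{-1/4}$. Given $x$ and $\theta$, divide $\mathcal A$ into the bands
\[
\{a:\ jb\le\hat Q_\theta(x,a)<(j+1)b\},\qquad j\in\mathbb Z,
\]
and let $T$ be the fractional part of $\hat Q_\theta/b$. On each band of positive measure, regress $\hat S$ on $(1,T)$ by least squares under the probability measure proportional to $\hat\omega\,d\nu$. If $T$ has variance at least $1/24$ under that measure, let $\hat g_\theta$ be $\hat\omega$ times the residual. Elsewhere let $\hat g_\theta=0$.

\item Let $\Psi_n(\theta)$ be the average over both folds of
\[
m_\theta=\hat g_\theta(W)\big[1-\kappa\hat\lambda(W)\{Y_\theta-\hat Q_\theta(W)\}\big].
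\]
Let $\check\theta$ minimize $|\Psi_n(\theta)|+b|\theta-\tilde\theta|$ over $\Theta_n=\Theta\cap n^{-1/2}\mathbb Z^p$, with $\tilde\theta$ taken from the first fold.

\item Let $\hat I$ be the average of $m_{\check\theta}m_{\check\theta}^T$, and return $\hat\theta=\check\theta+\hat I^{-1}\Psi_n(\check\theta)$. Return $\check\theta$ if $\hat I$ is singular.
\end{enumerate}

\begin{theorem}[\textbf{Identifiability}]\label{identify}
Let Assumptions \ref{link} and \ref{reg} hold.
\begin{enumerate}
\item[(a)] Assumption \ref{rank} holds if and only if $I_\kappa$ is nonsingular. In that case $\theta_0$ is the only $\theta$ for which $f(\cdot\mid x)$ is a strictly increasing function of $Q_\theta(x,\cdot)$ for almost every $x$.
\item[(b)] Let $\mathcal X_*$ be a measurable set of covariate values for which $U(x,\cdot)$ has an interior local maximum where $\partial_aR\ne0$. If $\E\{XX^T1(X\in\mathcal X_*)\}$ is nonsingular, then Assumption \ref{rank} holds.
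\end{enumerate}
\end{theorem}

\section{Theorem}

The preliminary estimates are consistent although the link has no smoothness in $x$.

\begin{theorem}[\textbf{Consistency}]\label{consistency}
Under Assumptions \ref{link}--\ref{rank}, if $\|\hat Q-Q\|=o_p(1)$, then $|\tilde\theta-\theta_0|$, $\|\hat\lambda-\lambda\|$ and $\|\hat\sigma^2-\sigma^2\|$ are all $o_p(1)$.
\end{theorem}

In the next theorem, $\hat\lambda$ may be the estimate of Step 2 or any other $L^2$-consistent estimate with values in $[0,K]$ computed from the training fold. Taking the larger value over the two folds, write
\[
\varepsilon_n=\|\hat Q-Q\|,\qquad \rho_n=\|\hat Q-Q\|\,\|\kappa\hat\lambda-\lambda\|.
\]

\begin{assumption}[Outcome fit]\label{fit}
$\varepsilon_n=o_p(n^{-1/4})$.
\end{assumption}

\begin{theorem}[\textbf{Asymptotic normality}]\label{normal}
Under Assumptions \ref{link}--\ref{fit}, $\check\theta-\theta_0=O_p(n^{-1/2}+\rho_n)$. If also $\rho_n=o_p(n^{-1/2})$, then $\hat I\to I_\kappa$ in probability and
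\[
\sqrt n(\hat\theta-\theta_0)=I_\kappa^{-1}\frac1{\sqrt n}\sum_{i=1}^n\varphi_i+o_p(1)\ \xrightarrow{d}\ N(0,I_\kappa^{-1}).
\]
In particular, Algorithm 1 has this limit for every link in Assumption \ref{link} if $\kappa=1$ and $\varepsilon_n=O_p(n^{-1/2})$, or if $\kappa=0$ and $\varepsilon_n=o_p(n^{-1/2})$.
\end{theorem}

\begin{remark}
The last sentence covers correctly specified regular parametric outcome models, as well as the rate assumed by \citet{WW}. For a nonparametric example with $\kappa=1$, suppose that $Q$, $\partial_aQ$ and $\partial_a\log f$ can be estimated with uniform error $O_p(a_n)$, where $n^{-1/2}\le a_n=o(n^{-1/3})$, and that $P(|\partial_aU|\le t)\le Ct$. A first run of Steps 1--4 within the training fold estimates $\theta_0$ to $O_p(a_n)$. Substitute these estimates into $\lambda=\partial_a\log f/\partial_aU$ and clip to $[0,K]$. The error is at most $O_p(1)\min(1,a_n/|\partial_aU|)$, whose $L^2$ norm is $O_p(a_n^{1/2})$. Hence $\rho_n=O_p(a_n^{3/2})=o_p(n^{-1/2})$.
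\end{remark}

The covariance is optimal, and Assumption \ref{rank} is necessary. Let $\mathcal N_{n,H}$ consist of the pairs $(P',\theta')$ that satisfy Assumptions \ref{link} and \ref{reg} with $2K$ in place of $K$ and for which
\[
\|dP'/dP-1\|_\infty+|\theta'-\theta_0|\le H/\sqrt n.
\]
For $\kappa=0$, require also that $P'$ have the same regression $Q$ as $P$.

\begin{theorem}[\textbf{Efficiency}]\label{efficient}
Let Assumptions \ref{link} and \ref{reg} hold. If $\kappa=1$, let the eigenvalues of $\Cov(\bY\mid W)$ be bounded away from zero.
\begin{enumerate}
\item[(a)] Under Assumption \ref{rank}, for every $z\in\mathbb R^p$ and all estimators $T_n$,
\[
\lim_{H\to\infty}\liminf_{n\to\infty}\ \sup_{\mathcal N_{n,H}}\ n\,\E_{P'}(T_n-z^T\theta')^2\ \ge\ z^TI_\kappa^{-1}z.
\]
If Assumption \ref{rank} fails, the left side is infinite for every $z\neq0$ with $I_\kappa z=0$.
\item[(b)] If all conditions of Theorem \ref{normal} hold at $P$, then for every $H$ and every sequence $(P_n,\theta_n)\in\mathcal N_{n,H}$, the limit law of $\sqrt n(\hat\theta-\theta_n)$ under $P_n$ is $N(0,I_\kappa^{-1})$.
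\end{enumerate}
\end{theorem}

For $\kappa=1$, the two rate conditions together say that $\varepsilon_n(\varepsilon_n+\|\hat\lambda-\lambda\|)=o_p(n^{-1/2})$. If only the accuracy of the fits is known, no estimator avoids an error of this order.

\begin{theorem}[\textbf{Sharpness of the rates}]\label{sharp}
Take $p=2$ and $\Theta=[-1,1]^2$. There are absolute constants $K$ and $c_*>0$ with the following property. Whenever $0<r^2\le r'\le1$ and $r>0$, there are functions $Q^\circ$ and $\lambda^\circ$ such that, for every $n$ and every estimator $T_n$,
\[
\sup P\{|T_n-\theta_0|\ge c_*r(r+r')\}\ge1/4.
\]
The supremum is over laws that satisfy Assumptions \ref{link}--\ref{rank}, $\|Q-Q^\circ\|_\infty\le r$ and $\|\lambda-\lambda^\circ\|_\infty\le r'$. The estimator may depend on $Q^\circ$ and $\lambda^\circ$.
\end{theorem}

Finally we return to model \eqref{softmax}. Let $\psi=(\beta,\theta)$ and $S^+=(U,S^T)^T$, so that the matrix of \citet{WW} is $B=\E\Cov(S^+\mid X)$. Put
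\[
g^+=\omega\{S^+-\E(\omega S^+\mid X)/\E(\omega\mid X)\},\qquad B_\kappa=\E(g^+g^{+T}/\omega).
\]
Then $B_0=B$. An analyst who trusts \eqref{softmax} can simplify Algorithm 1 as follows. In Step 2, maximize the pseudo-likelihood and use the maximizer to estimate $S^+$ and $\omega$. In Step 3, let $\hat g_\psi$ be the resulting estimate of $g^+$, with expectations given $X$ taken under the density proportional to $\exp(\beta\hat Q_\theta)$. Run Steps 4 and 5 over $\psi$, with $\beta$ in place of $\hat\lambda$.

\begin{theorem}[\textbf{The exponential model}]\label{compare}
Let \eqref{softmax} hold with $\beta_0>0$, where $\psi_0$ is identifiable and interior to a compact parameter set.
\begin{enumerate}
\item[(a)] Suppose that $B$ is nonsingular and Assumptions \ref{reg}(i) and \ref{fit} hold. If $\kappa=0$, suppose also that $\varepsilon_n=o_p(n^{-1/2})$. Then the simplified estimator satisfies $\sqrt n(\hat\psi-\psi_0)\xrightarrow{d}N(0,B_\kappa^{-1})$. Here the treatment may also be categorical.
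\item[(b)] Suppose that Assumptions \ref{reg} and \ref{rank} hold and $Q$ is known. Then either $I_0^{-1}$ equals the $\theta$-block of $B^{-1}$, or there are links with slope arbitrarily close to $\beta_0$, uniformly, under which the pseudo-likelihood estimator of $\theta_0$ is inconsistent.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) is the usual orthogonal correction. We include it because $\kappa=0$ recovers the limit in Theorem 4 of \citet{WW}. Part (b) says that whenever their estimator has a smaller variance than Algorithm 1, a slight error in \eqref{softmax} can make it inconsistent. The variances do agree in some designs, for instance when $U$ is even and $R$ is odd about the middle of the dose range.
\end{remark}

\section{Discussion}

Root-$n$ inference on outcome weights does not need an exponential assignment rule. The information $I_0=\E\Cov(S\mid X,U)$ comes from doses that are equally good overall but divide their benefit differently between the outcomes. Continuity of the treatment matters. The proof of Theorem \ref{efficient}(a) also applies to a finite treatment set, and there the information is zero unless utilities tie with positive probability.

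The larger model has costs. Compared with \citet{WW}, we add a moment bound and Assumption \ref{reg}(ii), and our rank condition is stronger, as Theorem \ref{efficient} shows it must be. Like \eqref{softmax}, Assumption \ref{link} refers to a fixed dose scale. We have not treated links with jumps or clinicians who are almost always optimal. The upper bounds are asymptotic, and we have not studied the algorithm numerically.

\section{Appendix}

The letter $C$ denotes constants that do not depend on $n$. Since $f$ is bounded above and away from zero, the $L^2$ norms under $P$ and $\mu$ are equivalent for functions of $W$. Expectations of fitted functions are taken with the training data held fixed.

Twice we use the following \emph{subsequence argument}. To deduce one convergence in probability from others, it suffices to treat deterministic sequences of fits. After passing to a further subsequence, convergence in $L^1(\mu)$ gives convergence in $L^1(\nu)$ for almost every $x$. A conclusion for almost every $x$ about uniformly bounded functions then gives convergence in $L^2(\mu)$.

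\begin{proof}[\textbf{Proof of Theorem \ref{identify}}]
(a) By \eqref{score}, $v^TI_\kappa v=0$ exactly when $v^TS$ is a function of $(X,U)$. Now $v^TS$ is $(v^TX)R$ times a positive function of $(X,U)$. The condition is therefore that $(v^TX)^2\Var(R\mid X,U)=0$ almost surely, which proves the equivalence.

Suppose that $f(\cdot\mid x)$ is a strictly increasing function of $Q_\theta(x,\cdot)$. Then $Q_\theta(x,\cdot)$ is a function of $U(x,\cdot)$, and so is $Q_\theta-U=(w_\theta-w_{\theta_0})R$. Thus $\Var(R\mid X,U)=0$ wherever $X^T(\theta-\theta_0)\ne0$. Assumption \ref{rank} gives $\theta=\theta_0$.

(b) Take $x\in\mathcal X_*$ with $\partial_aU(x,\cdot)\ne0$ almost everywhere, and let $a^*$ be the local maximum. Choose an interval around $a^*$ on which $U\le U(a^*)$ and $R$ is strictly monotone. As $U$ is constant on no interval, it takes all values just below $U(a^*)$ on both sides of $a^*$. By Sard's theorem one of these values is regular. Near that value $U$ has two $C^1$ local inverses $a_-(u)<a^*<a_+(u)$. If $R$ were almost everywhere a function of $U$, then $R\{a_-(u)\}=R\{a_+(u)\}$ for almost all such $u$, contradicting monotonicity. Hence $\E\{\Var(R\mid X,U)\mid X\}>0$ almost surely on $\mathcal X_*$, and the claim follows.
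\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{consistency}}]
The cellwise $\mu$-average $\bar f$ of $f$ tends to $f$ in $L^1(\mu)$, because averaging is a contraction and continuous functions are dense. If a covariate cube contains $N$ training points, the expected $L^1(\nu)$ distance from $\hat f$ to $\bar f$ on it is at most $C\{h(1+N)\}^{-1/2}$. For a cube of probability $\pi>0$ we have $\E(1+N)^{-1}\le C/(n\pi)$. Summing over the $O(h^{-p})$ cubes gives $\E\int|\hat f-\bar f|\,d\mu\le C(nh^{p+1})^{-1/2}\to0$. Also $\|\hat M-\E(\bY\bY^T\mid W)\|=o_p(1)$. Indeed, a partitioning regression estimate is $L^2$-consistent for every square integrable response if the cell diameters tend to zero and there are $o(n)$ cells \citep[Theorem 4.2]{GKKW}.

Define $d$ like $d_n$, with $f$ and $Q$ in place of their estimates. Uniformly in $\theta$ and $l$,
\[
|d_n-d|(x,\theta,l)\le\eta_n(x):=C\int(|\hat f-f|+|\hat Q-Q|)\,d\nu .
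\]
The function $d$ is bounded and uniformly Lipschitz in $\theta$. The criterion in Step 2 therefore converges uniformly in probability to the continuous function $\E\min_ld(X,\theta,l)$. The minimum over $l$ is attained, so by Theorem \ref{identify} this limit vanishes only at $\theta_0$. Hence $\tilde\theta$ is consistent, and so is $\hat\sigma^2$.

For $\hat\lambda$, use the subsequence argument and fix $x$ with $\eta_n(x)\to0$. Comparing $\hat l_x$ with $\ell(x,\cdot)$ shows that $d(x,\theta_0,\hat l_x)\to0$. Every $C^1$ limit point of $\hat l_x$ thus agrees with $\ell(x,\cdot)$ on the range of $U(x,\cdot)$. This range is a nondegenerate interval, so the derivatives agree there too. By compactness, $\hat l'_x(U)\to\lambda$ uniformly in $a$. Finally, $|\hat\lambda-\hat l_x'(U)|\le K|\hat Q_{\tilde\theta}-U|$.
\end{proof}

The next lemma concerns a single patient. It shows that the band regressions recover conditioning on the true utility, however rough the fitted utility is.

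\begin{lemma}\label{band}
Let $U_n\to U$ in $C^1(\mathcal A)$, where $U'\ne0$ almost everywhere. Let $b=b_n\to0$, and let $V_n$ be measurable with $\int|V_n-U_n|\,d\nu=o(b)$. Let $S_n\to S$ and $\omega_n\to\omega$ in $L^1(\nu)$, with $|S_n|\le C$ and $C^{-1}\le\omega_n\le1$. Let $g_n$ result from Step 3 applied to $(V_n,S_n,\omega_n)$ in place of $(\hat Q_\theta,\hat S,\hat\omega)$. Then the $g_n$ are uniformly bounded, and
\[
g_n\to\omega\{S-\E_\nu(\omega S\mid U)/\E_\nu(\omega\mid U)\}\quad\text{in }L^1(\nu).
\]
\end{lemma}

\begin{proof}
The variance threshold bounds the regression slopes, which gives boundedness. Write $J_j=[jb,(j+1)b)$, and let $T_n$ be the fractional part of $V_n/b$. Up to a null set, $\mathcal A$ is a countable union of intervals on which $U$ is a diffeomorphism. So for $\phi\in L^1(\nu)$, the image of $\phi\,d\nu$ under $U$ has a Lebesgue density $p_\phi$. We claim that, for $i=0,1,2$,
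\begin{equation}\label{sum}
\sum_j\left|\int_{\{V_n\in J_j\}}\phi\,T_n^i\,d\nu-\frac1{i+1}\int_{J_j}p_\phi(u)\,du\right|\to0.
\end{equation}

The left side is a seminorm in $\phi$ bounded by $2\int|\phi|\,d\nu$. It therefore suffices to take $\phi$ continuous, with compact support in an open interval on which $|U'|$ is bounded away from zero. For large $n$, $U_n$ is a diffeomorphism on that interval. By change of variables, the images of $\phi\,d\nu$ under $U_n$ have uniformly bounded densities with uniformly bounded supports, and these densities converge in $L^1$ to $p_\phi$. Since $p_\phi$ is uniformly continuous, \eqref{sum} follows when $V_n=U_n$.

For general $V_n$, fix $\eta>0$. The set where $|V_n-U_n|>\eta b$ has measure $o(1)$. The set where $U_n$ is within $\eta b$ of $b\mathbb Z$ has $|\phi|\,d\nu$-measure at most $C\eta$. Outside these sets, $V_n$ and $U_n$ lie in the same $J_j$, and the fractional parts of $V_n/b$ and $U_n/b$ differ by at most $\eta$. Replacing $U_n$ by $V_n$ thus changes \eqref{sum} by at most $C\eta+o(1)$, which proves the claim.

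Let $\E_n$ denote $\nu$-averaging over the bands $\{V_n\in J_j\}$. For bounded $\phi$, put $\bar\phi=\E_\nu(\phi\mid U)$. Then $p_{\phi-\bar\phi}=0$, so \eqref{sum} gives $\E_n\{(\phi-\bar\phi)T_n^i\}\to0$ in $L^1$. Applying \eqref{sum} to the constant function, with exponents $i$ and $0$, gives $\E_nT_n^i\to1/(i+1)$ in $L^1$. Next, $\bar\phi$ can be approximated in $L^1$ by $F(U)$ with $F$ bounded and Lipschitz. The function $F(b\lfloor V_n/b\rfloor)$ is constant on bands and tends to $F(U)$ in $L^1$. As $\E_n$ is a contraction, these facts yield
\[
\E_n(\phi T_n^i)\to\bar\phi/(i+1)\quad\text{in }L^1(\nu).
\]
The same holds if $\phi$ on the left is replaced by a sequence converging to it in $L^1$.

Apply this to $\omega_n$ and $\omega_nS_n$, and put $\bar S=\E_\nu(\omega S\mid U)/\E_\nu(\omega\mid U)$. The weighted band means of $T_n$, $T_n^2$, $S_n$ and $S_nT_n$ converge in measure to $1/2$, $1/3$, $\bar S$ and $\bar S/2$. Hence the band variance tends to $1/12$, the slope to zero and the intercept to $\bar S$. So $g_n\to\omega(S-\bar S)$ in measure, and boundedness completes the proof.
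\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{normal}}]
Write $I=I_\kappa$. There are four steps.

\paragraph{1. Convergence of $\hat g_\theta$.} For every deterministic $\delta_n\to0$,
\begin{equation}\label{gconv}
\max\{\|\hat g_\theta-g\|:\theta\in\Theta_n,\ |\theta-\theta_0|\le\delta_n\}=o_p(1).
\end{equation}
Indeed, $\varepsilon_n/b$, $\|\hat S-S\|$ and $\|\hat\omega-\omega\|$ are $o_p(1)$ by Assumption \ref{fit} and Theorem \ref{consistency}. Use the subsequence argument, let $\theta_n$ attain the maximum, and apply Lemma \ref{band} with $U_n=Q_{\theta_n}(x,\cdot)$ and $V_n=\hat Q_{\theta_n}(x,\cdot)$.

\paragraph{2. The mean of the estimating function.} We suppress $x$ from the notation. Let $G=\exp\ell$, and let $F$ be $G$ minus its linear interpolant on $b\mathbb Z$. On $[-K,K]$ we have $|F|\le Cb^2$, and $F$ is $Cb$-Lipschitz, uniformly in $x$. By the normal equations of Step 3, $\hat g_\theta$ is $\nu$-orthogonal to every function that is affine in $\hat Q_\theta$ on each band. Also $\int gF(U)\,d\mu=0$. Consequently
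\begin{align}
\left|\int\hat g_\theta G(\hat Q_\theta)\,d\mu\right|
&=\left|\int(\hat g_\theta-g)F(\hat Q_\theta)\,d\mu+\int g\{F(\hat Q_\theta)-F(U)\}\,d\mu\right|\notag\\
&\le Cb^2\|\hat g_\theta-g\|+Cb(\varepsilon_n+|\theta-\theta_0|).\label{balance}
\end{align}
Put $D_\theta=Q_\theta-\hat Q_\theta$. Taylor expansion gives
\begin{align*}
f&=G(\hat Q_\theta)+f\lambda(U-\hat Q_\theta)+O\{(U-\hat Q_\theta)^2\},\\
\lambda(U-\hat Q_\theta)&=\lambda D_\theta-S^T(\theta-\theta_0)+O(|\theta-\theta_0|^2).
\end{align*}
Since $\E(Y_\theta-\hat Q_\theta\mid W)=D_\theta$, it follows that
\begin{align*}
\E m_\theta={}&\int\hat g_\theta G(\hat Q_\theta)\,d\mu-\E(\hat g_\theta S^T)(\theta-\theta_0)\\
&+\E\{\hat g_\theta(\lambda-\kappa\hat\lambda)D_\theta\}+O(\varepsilon_n^2+|\theta-\theta_0|^2).
\end{align*}
Let $\bar\Psi_n(\theta)$ be the average of $\E m_\theta$ over the two folds, weighted by their sizes. Combine the last display with \eqref{info}, \eqref{gconv}, \eqref{balance} and $b^2=n^{-1/2}$. Uniformly over the set in \eqref{gconv},
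\begin{equation}\label{drift}
|\bar\Psi_n(\theta)+I(\theta-\theta_0)|\le C\rho_n+o_p(1)\,(n^{-1/2}+|\theta-\theta_0|).
\end{equation}

\paragraph{3. The rate of $\check\theta$.} Let $\mathbb G_n=\Psi_n-\bar\Psi_n$. Given its training data, each fold contributes independent centered terms with uniformly bounded moments of order $p+3$. The Marcinkiewicz--Zygmund and Markov inequalities give $P\{\sqrt n|\mathbb G_n(\theta)|>t\}\le Ct^{-p-3}$ for all $\theta$. Summing over the lattice, for every $c>0$,
\begin{equation}\label{lattice}
\lim_{L\to\infty}\sup_nP\big\{|\mathbb G_n(\theta)|>c|\theta-\theta_0|\text{ for some }\theta\in\Theta_n\text{ with }\sqrt n|\theta-\theta_0|>L\big\}=0.
\end{equation}

Let $\theta^*$ be a grid point nearest to $\theta_0$. Then $\Psi_n(\theta^*)=O_p(n^{-1/2}+\rho_n)$, which is $o_p(b)$ because $\rho_n\le C\varepsilon_n$. Comparing the criterion of Step 4 at $\check\theta$ and at $\theta^*$ gives
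\[
|\check\theta-\tilde\theta|\le|\theta^*-\tilde\theta|+|\Psi_n(\theta^*)|/b,\qquad
|\Psi_n(\check\theta)|\le|\Psi_n(\theta^*)|+b|\check\theta-\theta^*|.
\]
By the first inequality $\check\theta$ is consistent. So for a suitable $\delta_n$, \eqref{drift} applies at $\check\theta$ with probability tending to one. Let $2c$ be the smallest eigenvalue of $I$. Outside the event in \eqref{lattice}, either $|\check\theta-\theta_0|\le L/\sqrt n$, or the second inequality and \eqref{drift} give
\[
\{c-o_p(1)\}\,|\check\theta-\theta_0|\le|\Psi_n(\theta^*)|+C\rho_n+o_p(n^{-1/2}).
\]
This proves the stated rate.

\paragraph{4. The final update.} Let $\rho_n=o_p(n^{-1/2})$. For fixed $L$, the number of grid points within $L/\sqrt n$ of $\theta_0$ is bounded. At each of them $\|m_\theta-\varphi\|=o_p(1)$, by \eqref{gconv}, the consistency of the fits and the conditional moment bound. Conditionally on the training data, Chebyshev's inequality gives $\mathbb G_n(\theta)=n^{-1}\sum_i\varphi_i+o_p(n^{-1/2})$. Markov's inequality and the law of large numbers show that the average of $m_\theta m_\theta^T$ tends to $I$. Since $\check\theta$ is root-$n$ consistent, both statements hold at $\check\theta$. With \eqref{drift},
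\[
\Psi_n(\check\theta)=n^{-1}\sum_i\varphi_i-I(\check\theta-\theta_0)+o_p(n^{-1/2}).
\]
Substituting this into Step 5 gives the linear expansion, and the central limit theorem gives the limit law.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{efficient}}]
(a) Fix $v\in\mathbb R^p$ and smooth compactly supported functions $k(x,u)\in\mathbb R$ and $\delta(x,a)\in\mathbb R^2$. If $\kappa=0$, take $\delta=0$ and $s=0$ below. If $\kappa=1$, put $e=\bY-Q$ and $\Sigma=\E(ee^T\mid W)$, and define
\[
e_L=e1(|e|\le L)-\E\{e1(|e|\le L)\mid W\},\qquad \Sigma_L=\E\{ee^T1(|e|\le L)\mid W\}.
\]
The moment bound gives $\Sigma_L\to\Sigma$ uniformly. For large $L$, the function $s=\delta^T\Sigma_L^{-1}e_L$ is therefore bounded, with $\E(s\mid W)=0$ and $\E(es\mid W)=\delta$.

Define $P_t$ as follows. Keep $P_X$, and multiply the conditional law of the outcomes by $1+ts$, so that the regression becomes $Q+t\delta$. Use the parameter $\theta_0+tv$ and the link $\ell+tk-c_t(x)$, where $c_t$ normalizes the dose density. For small $t$, the bounds in Assumptions \ref{link} and \ref{reg} hold with $2K$. The dose derivative of the utility is analytic in $t$ and almost surely nonzero at $t=0$. By Fubini's theorem, Assumption \ref{reg}(ii) holds for almost every $t$, which suffices for the Bayes bound below.

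The function $\log(dP_t/dP)$ has a bounded derivative that is continuous in $t$. So the Fisher information $i(t)$ is continuous, and $\|dP_t/dP-1\|_\infty\le C|t|$. The score at zero is
\[
\Lambda-\E(\Lambda\mid X)+s,\qquad \Lambda=v^TS+\lambda\gamma_{\theta_0}^T\delta+k(X,U).
\]
Let $L\to\infty$, and let $k$ and $\delta$ approach, in $L^2$, the bounded functions
\[
-v^T\E(\omega S\mid X,U)/\E(\omega\mid X,U)\qquad\text{and}\qquad-\kappa\lambda(v^Tg)\Sigma\gamma_{\theta_0}.
\]
Then $\Lambda\to v^Tg(\omega^{-1}-\kappa\lambda^2\sigma^2)=v^Tg$ and $s\to-\kappa\lambda(v^Tg)\xi$. The score thus tends to $v^T\varphi$, and $i(0)$ can be made arbitrarily close to $v^TI_\kappa v$.

Give $t$ the prior density $\Delta^{-1}\cos^2\{\pi t/(2\Delta)\}$ on $[-\Delta,\Delta]$. The van Trees inequality \citep{GL} says that the Bayes quadratic risk for $z^T(\theta_0+tv)$ is at least
\[
\frac{(z^Tv)^2}{n\sup_{|t|\le\Delta}i(t)+\pi^2/\Delta^2}.
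\]
Take $\Delta=H/(C\sqrt n)$, with $C$ large enough for the submodel to lie in $\mathcal N_{n,H}$. Let $n\to\infty$, then $H\to\infty$, and then $i(0)\to v^TI_\kappa v$. The choice $v=I_\kappa^{-1}z$ gives the first claim, and $v=z$ gives the second.

(b) The likelihood ratio of $P_n^n$ to $P^n$ has second moment at most $(1+H^2/n)^n$. Hence the expansion of Theorem \ref{normal} also holds under $P_n$. By the Lindeberg theorem, it remains to show that
\begin{equation}\label{regular}
\E_{P_n}\varphi=I_\kappa(\theta_n-\theta_0)+o(n^{-1/2}).
\end{equation}
Give the subscript $n$ to quantities under $P_n$. Then $Q_n-Q$, $U_n-U$ and $f_n-f$ are uniformly $O(n^{-1/2})$. The compactness argument in the proof of Theorem \ref{consistency} gives $\|\lambda_n-\lambda\|\to0$. For almost every $x$ we have $\int g\exp\ell_n(x,U)\,d\nu=0$. Expanding $\exp\ell_n(x,U)$ about $U_n$ therefore gives
\[
\E_{P_n}\varphi=\E_{P_n}\big[g\{\lambda_n(U_n-U)-\kappa\lambda\gamma_{\theta_0}^T(Q_n-Q)\}\big]+O(n^{-1}).
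\]
Now $\lambda(U_n-U)=S^T(\theta_n-\theta_0)+\lambda\gamma_{\theta_0}^T(Q_n-Q)+O(n^{-1})$, and $Q_n=Q$ when $\kappa=0$. Together with \eqref{info}, this proves \eqref{regular}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}}]
Let $X=(1,V)^T$ with $V$ uniform on $[0,1]$, and let $\mathcal A=[-1,1]$. Take $Y$ and $Z$ binary with $P(Y=Z=1\mid W)=1/4$, so that $Q$ determines their conditional law. Put
\[
q(a)=(1/3-a^2)/10,\quad R(a)=a/10,\quad U^\circ=1/2+q,\quad Q^\circ=(U^\circ+R/2,\ U^\circ-R/2)^T.
\]
Note that $\int q\,d\nu=0$ and that $R^2$ is affine in $q$. Let $\alpha=cr$ and $\eta=cr'$ for a small absolute constant $c$. For $\zeta=\pm1$ we define a law $P_\zeta$ with dose density $f_\zeta$, constant weight $1/2+\tau$, composite outcome $U_\zeta$ and outcome difference $R$. Thus $Q_Y=U_\zeta+(1/2-\tau)R$ and $Q_Z=U_\zeta-(1/2+\tau)R$.

If $r\le r'$, take $f^\circ=1+q$, $\lambda^\circ=1/f^\circ$, $\tau=\alpha\eta/(1-\eta^2)$, and
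\[
U_\zeta=U^\circ+\frac{\zeta\alpha f^\circ R}{1-\zeta\eta},\qquad
f_\zeta=1+(1-\zeta\eta)(U_\zeta-1/2)=f^\circ+\zeta(\alpha f^\circ R-\eta q).
\]
The slope of the link is $(1-\zeta\eta)/f_\zeta=\lambda^\circ+O(\eta)$.

If $r'<r$, take $f^\circ\propto\exp q$, $\lambda^\circ=1$, $\tau=\alpha^2$, and
\[
U_\zeta=U^\circ+\log(1+\zeta\alpha R)+\zeta\alpha,\qquad f_\zeta=f^\circ(1+\zeta\alpha R)\propto\exp U_\zeta .
\]
The slope of the link is $1$.

In both cases $f_\zeta$ integrates to one, because $f^\circ R$ is odd. The mixture $\bar P=(P_++P_-)/2$ has dose density $f^\circ$ and outcome difference $R$. Its composite outcome at weight $1/2$ is
\[
\frac{f_+U_++f_-U_-}{2f^\circ}-\tau R=U^\circ+F,
\]
where direct calculation gives, in the two cases respectively,
\[
F=\frac{\alpha^2f^\circ R^2}{1-\eta^2},\qquad F=\frac12\sum_{\zeta=\pm1}(1+\zeta\alpha R)\log(1+\zeta\alpha R).
\]
The second expression is a power series in $\alpha^2R^2$. So in either case $F$ is a smooth function of $q$ with $C^2$ norm $O(\alpha^2)$. It follows that $\log f^\circ$ is a smooth increasing function of $U^\circ+F$, with slope $\lambda^\circ+O(\alpha^2)$. Thus $\bar P$ satisfies Assumption \ref{link} with weight $1/2$. Here all links are extended linearly outside the range of the utility.

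For small $c$, the outcome probabilities are valid and all three laws satisfy the bounds on $Q-Q^\circ$ and $\lambda-\lambda^\circ$; the last uses $r^2\le r'$. Their utilities are strictly concave with an interior maximum, and $R'\neq0$.

Divide $[0,1]$ into $n^3$ equal intervals, assign a sign $\zeta$ to each, and use $P_\zeta$ conditionally on $V$ in that interval. Every resulting law has parameter $\theta_1=(\operatorname{logit}(1/2+\tau),0)^T$, whereas $\bar P$ has parameter $0$. By Theorem \ref{identify}(b), all of them belong to the stated class. Draw the signs independently and uniformly. Given covariates that fall in $n$ distinct intervals, the sample has exactly the same law as under $\bar P$. The two sampling distributions are therefore within $\binom n2/n^3\le1/2$ in total variation. Since $|\theta_1|\ge4\tau$, every estimator errs by at least $2\tau$ with probability at least $1/4$ under one of these laws. Finally, $2\tau\ge c^2r(r+r')$.
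\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{compare}}]
(a) Replacing $Q$ by $\hat Q$ changes the log density by at most $C(|\hat Q-Q|+\int|\hat Q-Q|\,d\nu)$, uniformly in $\psi$. The held-out average log pseudo-likelihood thus converges uniformly, and its maximizer is consistent. It follows that \eqref{gconv} holds for $\hat g_\psi$ and $g^+$. Also $B_\kappa=\E(g^+S^{+T})$, and this matrix has the same null space as $B$.

Put $\Delta=\beta_0U-\beta\hat Q_\theta$. The centering of $\hat g_\psi$ gives $\E\{\hat g_\psi\exp(-\Delta)\}=0$, so $\E\hat g_\psi=\E(\hat g_\psi\Delta)+O(\|\Delta\|^2)$. Since $\Delta=\beta D_\theta-S^{+T}(\psi-\psi_0)+O(|\psi-\psi_0|^2)$,
\[
\E m_\psi=-\E(\hat g_\psi S^{+T})(\psi-\psi_0)+(1-\kappa)\beta\,\E(\hat g_\psi D_\theta)+O(\varepsilon_n^2+|\psi-\psi_0|^2).
\]
This is \eqref{drift} with $B_\kappa$ in place of $I$ and $(1-\kappa)\varepsilon_n$ in place of $\rho_n$. Parts 3 and 4 of the proof of Theorem \ref{normal} now apply with $\varphi=g^+(1-\kappa\beta_0\xi)$. The lattice sum still converges in dimension $p+1$.

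(b) Let $\Pi$ be the $L^2(P)$ projection onto $\mathcal H=\{cU+c_0(X):c\in\mathbb R,\ c_0\in L^2\}$. By the Schur complement formula, the inverse of the $\theta$-block of $B^{-1}$ is
\[
\Cov(S-\Pi S)=I_0+\Cov\{\E(S\mid X,U)-\Pi S\}.
\]
Suppose the last term is nonzero. By density there is a smooth compactly supported $k_1(x,u)$ such that $k=k_1-\Pi k_1$ has $\E(kS)\ne0$. The function $k$ and its first two $u$-derivatives are bounded for $|u|\le K$, and $\E(k\mid X)=0$. For small $t\ne0$, the density $f(1+tk)$ therefore satisfies Assumption \ref{link} for a suitable constant, with the same $Q$ and $\theta_0$ and with slope $\beta_0+O(t)$.

Under this law, the average log pseudo-likelihood converges uniformly to a smooth function $M_t(\beta,\theta)$. At $\theta=\theta_0$ the log pseudo-likelihood belongs to $\mathcal H$. Hence $M_t(\cdot,\theta_0)=M_0(\cdot,\theta_0)$, which is maximized at $\beta_0$. If the estimator of $\theta_0$ were consistent, $(\beta_0,\theta_0)$ would maximize $M_t$. But $\nabla_\theta M_t(\beta_0,\theta_0)=t\,\E(kS)\ne0$, and this point is interior, a contradiction.
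\end{proof}

\begin{thebibliography}{99}
\bibitem[Ahn and Manski(1993)]{AM} Ahn, H. and Manski, C. F. (1993). Distribution theory for the analysis of binary choice under uncertainty with nonparametric estimation of expectations. \emph{J. Econometrics} 56, 291--321.
\bibitem[Balakrishnan et al.(2023)]{BKW} Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\bibitem[Bickel(1982)]{Bickel} Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\bibitem[Bonhomme et al.(2026)]{BJW} Bonhomme, S., Jochmans, K. and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\bibitem[Chamberlain(1986)]{Chamberlain} Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. \emph{J. Econometrics} 32, 189--218.
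\bibitem[Chernozhukov et al.(2022)]{CEINR} Chernozhukov, V., Escanciano, J. C., Ichimura, H., Newey, W. K. and Robins, J. M. (2022). Locally robust semiparametric estimation. \emph{Econometrica} 90, 1501--1535.
\bibitem[Gill and Levit(1995)]{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Gy\"orfi et al.(2002)]{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem[Kim and Pollard(1990)]{KP} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\bibitem[Klein and Spady(1993)]{KS} Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. \emph{Econometrica} 61, 387--421.
\bibitem[Luckett et al.(2021)]{Luckett} Luckett, D. J., Laber, E. B., Kim, S. and Kosorok, M. R. (2021). Estimation and optimization of composite outcomes. \emph{J. Mach. Learn. Res.} 22(167).
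\bibitem[Manski(1975)]{Manski} Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. \emph{J. Econometrics} 3, 205--228.
\bibitem[Robins et al.(2009)]{Robins} Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\bibitem[Stone(1975)]{Stone} Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.
\bibitem[van der Laan et al.(2026)]{LBK} van der Laan, L., Bibaut, A. and Kallus, N. (2026). Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv:2512.24407.
\bibitem[van der Vaart(1998)]{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Wang and Wang(2024)]{WW} Wang, C. and Wang, L. (2024). Adaptive weight learning for multiple outcome optimization with continuous treatment. arXiv:2402.11092.
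\end{thebibliography}

\end{document}
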